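# Decentralized Learning at the Optimal Cost on Every Tree Link and Every Sample, with No Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the number of messages and stochastic gradients needed to minimize a smooth, strongly convex finite sum stored on a network. The methods DLAG and MDLAG of Liu, Sun, and Yin reduce both costs by using approximate gradients and skipping some communication. We give one method that is optimal, up to a universal constant, on every link and every sample of any tree network simultaneously. Suppose the lighter side of a link has total smoothness $r\mu$, where $\mu$ is the strong convexity constant. Then that link carries $O\big(1+\ln(1/\varepsilon)/\ln(1+r^{-1/2})\big)$ vectors in expectation, and no black-box method can do better. The same formula governs the gradient evaluations of each sample. On a general network with $n$ workers, the gradient bounds are unchanged and the total communication is within $O(\log n)$ of optimal. The main tool is an envelope that adds the gradient variance of two convex functions to their average without increasing the smoothness constant. It can therefore be nested to any depth without loss.

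## I. Introduction

A connected network $\mathcal G=(\mathcal V,\mathcal E)$ has $n$ workers, and each worker stores $m$ samples. By exchanging messages with their neighbors, the workers wish to solve

$$
\operatorname*{minimize}_{\theta\in\mathbb R^d}\ f(\theta):=\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta):=\frac1m\sum_{j=1}^m f_{i,j}(\theta). \tag{1}
$$

Following Liu, Sun, and Yin [1], we count two costs: evaluations of a gradient $\nabla f_{i,j}$, and transmissions of a vector over an edge.

In [1], each $f_{i,j}$ is $L_i$-smooth and $\mu_i$-strongly convex. Omitting a factor $\ln(1/\varepsilon)$, their MDLAG uses $O(n(m+\sqrt{m\kappa_{\max}})\sqrt{\kappa_F})$ gradients and their DLAG sends $O(q|\mathcal E|\sqrt{\kappa_F/\zeta})$ messages. Here $\kappa_{\max}=\max_iL_i/\mu_i$, $\kappa_F=\max_iL_i/\min_i\mu_i$, and $\zeta$ is the eigengap of the gossip matrix. The factor $q$ records what lazy workers save.

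How lazy can a link be? Let $f$ be $\mu$-strongly convex, and consider a cut whose lighter side has total smoothness $r\mu$. A two-party argument shows that at least of order $\sqrt r\ln(1/\varepsilon)$ messages must cross it. On a tree, every link is such a cut. We ask whether a single method can meet all these bounds at once, with a constant that does not depend on the tree.

The difficulty is that the links must then run at many different rates, up to about $\log\kappa$ of them for condition number $\kappa$. Each rate produces its own error from stale information. Katyusha [7] controls one such error by giving part of the momentum to an anchor point. Momentum weights sum to one, so a separate anchor for each rate receives only a small weight, and this approach loses logarithmic factors. We leave the momentum alone and let each anchor raise the objective by a variance term. We show that this can be done with no increase in the smoothness constant, so all anchors act at full strength.

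### A. Prior art

#### 1) Related work

Scaman et al. [2] found the optimal number of gossip rounds using dual gradients, and [3] attained it with primal gradients. For finite sums, ADFS [4] and accelerated VR-EXTRA [5] use $O(n(m+\sqrt{m\kappa}))$ sample operations per halving of the error. CESAR [6] lowers this to $O(nm+\sqrt{nm\kappa})$. Its number of rounds depends on the smoothness of $f$ itself, which can be smaller than $\sum_iL_i$. A gossip round in these methods uses every edge.

On one machine, Wang and Zhang [8] obtain the optimal total number of gradients for unequal smoothness constants. Hannah et al. [9] gain a logarithmic factor when the number of samples greatly exceeds the condition number.

#### 2) Other ways to save communication

LAG [10] and DLAG [1] skip messages whose content has changed little. Client sampling [11] and token methods [12] contact few workers at a time.

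Sliding methods give different terms different rates. The method of [13] handles any number of terms, but its constant grows exponentially in that number. The multi-timescale method of [14] treats nonsmooth problems. Tyurin [15] uses cuts to characterize, up to logarithms, the running time of nonconvex stochastic optimization under bandwidth limits.

#### 3) Sources of our techniques

We borrow nested anchors from [18], random anchor resets from [19], the correction of a stored table from [20], random truncation from [21], differences along a binary expansion from [22], and linear coupling from [23]. Our envelope is related to the sup-convolution of Lasry and Lions [24].

The lower bound adapts the alternating chain of [16], [2]. Comparing a cut linear program with a tree embedding follows [17]. To our knowledge, the nested pair envelope and the resulting upper bounds are new.

### B. Our contributions

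We propose the Pair-Envelope Lazy method (PEL), which has the following properties (see also Table I).

1. On every tree network, its expected traffic on each link is optimal up to a universal constant. This holds for all choices of the $L_i$, including links whose lighter side has smoothness far below $\mu$.
2. In the same run, the expected number of gradient evaluations of each sample is optimal up to a universal constant.
3. On every connected network, its total communication is optimal within a factor $O(\log n)$. The factor is $O(1)$ on cycles and on networks of bounded diameter. For equal $L_i$, it is also $O(1)$ on grids of any fixed dimension at least three.

Optimality refers to the black-box model of Definition 1.

| Method | Stochastic gradients | Messages |
|---|---|---|
| DLAG [1] | $n(m+\sqrt{m\kappa})\sqrt{\kappa/\zeta}$ | $\lvert\mathcal E\rvert\sqrt{\kappa/\zeta}$ |
| MDLAG [1] | $n(m+\sqrt{m\kappa})\sqrt{\kappa}$ | $\lvert\mathcal E\rvert\sqrt{\kappa/\zeta}$ |
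| Accelerated VR-EXTRA [5] | $n(m+\sqrt{m\kappa})$ | $\lvert\mathcal E\rvert\sqrt{\kappa/\zeta}$ |
| CESAR [6] | $nm+\sqrt{nm\kappa}$ | $\lvert\mathcal E\rvert\sqrt{\kappa/\zeta}$, up to logarithms |
| Katyusha [7] over workers, run from one node | $m(n+\sqrt{n\kappa})$ | $n+\Delta\sqrt{n\kappa}$ |
| PEL (this paper) | $nm+\sqrt{nm\kappa}$ | $n+\sum_e\sqrt{\kappa n_e/n}$ |

**Table I.** Orders of the total costs when all $L_i$ are equal and all $\mu_i$ are equal, without the factor $\ln(1/\varepsilon)$. Here $\Delta$ is the diameter. The sum runs over the links of any spanning tree, and $n_e$ is the number of workers on the smaller side of $e$. For a breadth-first tree the sum is at most $\sqrt{n\Delta\kappa}$.

## II. Notation and assumptions

Norms are Euclidean. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless stated otherwise. We write $\theta^\star$ for the minimizer of $f$, and put $f^\star=f(\theta^\star)$ and $\bar f=f-f^\star$. For $0<\varepsilon\le1/4$, a random point $\theta$ is an *$\varepsilon$-solution* if $\mathbb E\bar f(\theta)\le\varepsilon\bar f(0)$.

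**Assumption 1.** Each $f_{i,j}$ is convex and $L_i$-smooth with $L_i>0$, and $f$ is $\mu$-strongly convex with $\mu>0$.

The assumption of [1] implies this one with $\mu=\sum_i\mu_i$.

**Assumption 2.** The graph $\mathcal G$ is undirected and connected, and $n\ge2$. The graph, the $L_i$, and $\mu$ are known. A message crosses one edge and contains at most one vector of $\mathbb R^d$ and $O(1)$ integers.

For $S\subseteq\mathcal V$, let $L(S)=\sum_{i\in S}L_i$. Define

$$
\kappa=\frac{L(\mathcal V)}{\mu},\qquad r(S)=\frac{\min\{L(S),L(\mathcal V\setminus S)\}}{\mu},
$$

$$
\psi(r)=\frac1{\ln(1+r^{-1/2})},\qquad N_\varepsilon(r)=1+\psi(r)\ln\frac1\varepsilon .
$$

The function $\psi$ is increasing. The inequalities $v/(1+v)\le\ln(1+v)\le v$ and the concavity of the logarithm give

$$
\sqrt r\le\psi(r)\le1+\sqrt r,\qquad \psi(cr)\le\sqrt c\,\psi(r)\quad(c\ge1). \tag{2}
$$

Our lower bounds use the model of [2], with randomization allowed.

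**Definition 1.** In a *black-box method*, the memory of each worker is a linear subspace of $\mathbb R^d$, initially $\{0\}$. A worker may enlarge it by a gradient, proximal point, or conjugate gradient of $f_i$ or $f_{i,j}$, evaluated at a point in its memory. A message may transfer the sender's whole memory. The output lies in the memory of a fixed worker. All choices may be adaptive and random.

A *routing tree* is any tree on the vertex set $\mathcal V$. Each link is implemented by a shortest path in $\mathcal G$ and has the length of that path. We write $S_e$ for one side of link $e$.

Let $\operatorname{str}(\mathcal G)$ be the least $s$ for which there is a random routing tree such that the endpoints of every edge of $\mathcal G$ have expected tree distance at most $s$. It equals $1$ for a tree, is at most $2$ for a cycle, and is always at most $2\Delta$.

**Proposition 1** ([25], with Steiner points removed by [26]). *For every $n$-point metric there is a random weighted tree on the same points that shortens no distance and stretches each distance by $O(\log n)$ in expectation. Hence $\operatorname{str}(\mathcal G)=O(\log n)$.*

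## III. Proposed algorithm

Rescale $f$ so that $L(\mathcal V)=1$ and $\mu=1/\kappa$. Fix a routing tree and root it at a weighted centroid, so that the subtree below each link has total smoothness at most $1/2$.

List the samples in a depth-first order of their workers. In this order, give sample $(i,j)$ a subinterval of $[0,1)$ of length $L_i/m$, and put $\varphi_u=f_{i,j}/L_i$ for $u$ in that interval. Every $\varphi_u$ is convex and $1$-smooth, and

$$
f=\int_0^1\varphi_u\,du .
$$

The samples below link $e$ fill an interval of length $r(S_e)/\kappa$.

Let $J$ be the least positive integer with $16^J\ge\kappa$. For $0\le k\le J$, the *cells of level $k$* are the $16^k$ equal subintervals of $[0,1)$. A cell of level $k<J$ has 16 children. Each cell is operated by the deepest worker whose subtree's interval contains it.

The method keeps anchors $w_0,\dots,w_J\in\mathbb R^d$. We write $w_{-1}$ for the current query point.

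**Adding variance to the objective.** For convex, $1$-smooth functions $F',F''$ and an anchor $w$, put $h=\frac12(\nabla F'(w)-\nabla F''(w))$. Their *pair envelope* is

$$
\operatorname{Env}_w[F',F''](y)=\max_{s\in\mathbb R^d}\Big\{\tfrac12F'(y+s)+\tfrac12F''(y-s)-\langle h,s\rangle-8\|s\|^2\Big\}. \tag{3}
$$

We define a random *probe* $\omega$ in a cell $Q$, together with a function $\Phi_\omega$, by recursion on the level of $Q$.

- At level $J$, the probe is a uniform point $u\in Q$, and $\Phi_\omega=\varphi_u$.
- At level $k<J$, it is a pair $(\omega',\omega'')$ of independent probes, each drawn in an independently and uniformly chosen child of $Q$. We put $\Phi_\omega=\operatorname{Env}_{w_k}[\Phi_{\omega'},\Phi_{\omega''}]$.

A probe of level $k$ is thus a binary tree with $2^{J-k}$ leaves, each uniform in $Q$.

Let $\Psi^k=\mathbb E\Phi_\omega$, where $\omega$ is drawn in a uniform cell of level $k$. Then $\Psi^J=f$, and $\Psi^k$ depends only on the anchors $w_k,\dots,w_{J-1}$. PEL takes accelerated steps on $\Psi^0$. Lemma 1 below gives $\nabla\Psi^k(w_k)=\nabla\Psi^{k+1}(w_k)$, so

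$$
\nabla\Psi^0(w_{-1})=\nabla f(w_J)+\sum_{k=0}^J\big(\nabla\Psi^k(w_{k-1})-\nabla\Psi^k(w_k)\big). \tag{4}
$$

**Computing approximate gradients.** Algorithm 1 estimates the $k$th difference in (4). Fix a probe of level $k<J$. An *array* assigns a vector of $\mathbb R^d$ to each leaf, and the inner product of two arrays is averaged over the leaves.

For $k\le l\le J$, let $P_l$ replace an array by its average within each subprobe of level $l$. Thus $P_J=I$, and the maps $\Pi_l=P_{l+1}-P_l$ are mutually orthogonal projections. For a point $y$ and an array $\sigma$, let $\mathbf g(y,\sigma)$ be the array $(\nabla\varphi_u(y+\sigma_u))_u$.

We keep one array $\sigma_i$ for each $i=k-1,\dots,J-1$. *Pass $p$* is the simultaneous update

$$
\sigma_i\leftarrow\frac1{16}\sum_{l=\max\{p,i+1\}}^{J-1}\Pi_l\big(\mathbf g(w_i,\sigma_i)-\mathbf g(w_l,\sigma_l)\big). \tag{5}
$$

It needs communication only within subprobes of level $p$.

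> **Algorithm 1: Call$(Q)$, for a cell $Q$ of level $k$**
> 1. Draw a probe in $Q$. If $k=J$, return $\nabla\varphi_u(w_{J-1})-\nabla\varphi_u(w_J)$.
> 2. Set all $\sigma_i=0$. Apply passes $J-1,J-2,\dots,k+1$.
> 3. Draw an integer $R\ge0$ with $\Pr(R\ge a)=2^{-a}$.
> 4. For $a=0,\dots,R$, apply pass $k$ and let $Y_a$ be the leaf average of $\mathbf g(w_{k-1},\sigma_{k-1})-\mathbf g(w_k,\sigma_k)$.
> 5. Return $Y_0+\sum_{a=1}^R2^a(Y_a-Y_{a-1})$.

**Reusing old gradients.** Each cell stores the result $X_Q$ of a call until one of the points it depends on moves. At level $k$, this happens about once in $4^k$ iterations. A small random family of cells corrects the stored values, which makes each step unbiased.

> **Algorithm 2: Epoch$(\theta,G)$**
>
> Set $A=4^J$, $T=10^5A$, and $\alpha=1/4000$. Set $y_0=z_0=w_0=\dots=w_J=\theta$, all $X_Q=0$, and $\ell_{-1}=-1$. For $t=0,\dots,T-1$:
> 1. Set $x_t=w_{-1}=(Ay_t+z_t)/(A+1)$.
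> 2. For each cell $Q$ of level at most $\ell_{t-1}+1$, set $X_Q\leftarrow\mathrm{Call}(Q)$.
> 3. Let $\mathcal S_0=\{[0,1)\}$. Form $\mathcal S_{k+1}$ by choosing 4 distinct children of each cell of $\mathcal S_k$ uniformly. For each $Q\in\mathcal S_0\cup\dots\cup\mathcal S_J$, set $X_Q'\leftarrow\mathrm{Call}(Q)$.
> 4. Set $\displaystyle\hat g_t=G+\sum_{k=0}^J\Big[16^{-k}\sum_{Q\text{ of level }k}X_Q+4^{-k}\sum_{Q\in\mathcal S_k}(X_Q'-X_Q)\Big]$.
> 5. Set $y_{t+1}=x_t-\alpha\hat g_t$ and $z_{t+1}=z_t-\alpha A\hat g_t$.
> 6. Draw $\ell_t\in\{0,\dots,J-1\}$ with $\Pr(\ell_t\ge k)=4^{-k}$ for $k<J$. Set $w_0=\dots=w_{\ell_t}=x_t$.
>
> Return $\frac1T\sum_{t<T}x_t$.

All draws use fresh randomness. The input $G$ stands for $\nabla f(\theta)$. Computing it exactly in every epoch would be too costly for very light subtrees, so Algorithm 3 estimates it as well.

> **Algorithm 3: PEL**
>
> Set $\theta^0=0$, $G^0=\nabla f(0)$, and $K=\lceil\log_2(1/\varepsilon)\rceil$. For $s=1,\dots,K$:
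> 1. Set $\theta^s=\mathrm{Epoch}(\theta^{s-1},G^{s-1})$.
> 2. Let $b$ be the largest power of two dividing $s$. Draw $M_b=\lceil36\kappa\,8^b\rceil$ independent uniform points $u\in[0,1)$.
> 3. Set $G^s=G^{s-b}+M_b^{-1}\sum_u\big(\nabla\varphi_u(\theta^s)-\nabla\varphi_u(\theta^{s-b})\big)$.
>
> Send $\theta^K$ to all workers.

**Remark 1.** If a cell lies inside the interval of one sample, all of its subcells carry the same function. They are handled together and need not be created. Appendix E gives the implementation.

## IV. Main theory

We begin with the property that lets the envelope be nested.

**Lemma 1 (Pair envelope).** *Let $E$ be the function (3), let $\bar F=\frac12(F'+F'')$, and let $d(y)=\frac12(\nabla F'(y)-\nabla F''(y))-h$.*

1. *$E$ is convex and $1$-smooth. Its gradient is $\frac12(\nabla F'(y+s)+\nabla F''(y-s))$, where $s$ is the maximizer.*
2. *$E(y)\ge\bar F(y)+\|d(y)\|^2/32$ for all $y$.*
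3. *$E(w)=\bar F(w)$ and $\nabla E(w)=\nabla\bar F(w)$.*

*Proof.* See Appendix A. ∎

It follows that every $\Psi^k$ is convex and $1$-smooth, and that the *gaps* $\gamma^k=\Psi^k-\Psi^{k+1}$ are nonnegative. These gaps control all errors of Algorithm 1.

**Lemma 2 (Error of a call).** *Fix $w_{-1},\dots,w_J$. The mean of $\mathrm{Call}(Q)$, averaged over the cells of level $k$, is $\nabla\Psi^k(w_{k-1})-\nabla\Psi^k(w_k)$. Let $V_k$ be its variance, averaged over those cells. Then*

$$
V_k\le80\sum_{p=k}^{J-1}8^{-(p-k)}\sum_{i=k-1}^{p-1}\gamma^p(w_i)\quad(k<J),\qquad V_J\le4\big(\bar f(w_{J-1})+\bar f(w_J)\big).
$$

*Proof.* See Appendix B. ∎

A subscript $t$ on $\Psi^k$ or $\gamma^k$ refers to the anchors in force during steps 1–5 of iteration $t$. We analyze an epoch with the Lyapunov function

$$
\mathcal L_t=A\big(\Psi_t^0(y_t)-f^\star\big)+\frac1{2\alpha A}\|z_t-\theta^\star\|^2. \tag{6}
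$$

Moving an anchor to $x_t$ closes its gap at that point. The resulting decrease of (6) pays for the variance in Lemma 2.

**Theorem 1 (Stochastic gradient complexity).** *Under Assumptions 1 and 2, PEL returns an $\varepsilon$-solution after $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations. For every sample $(i,j)$, the expected number of evaluations of $\nabla f_{i,j}$ is*

$$
O\Big(N_\varepsilon\Big(\frac{L_i}{m\mu}\Big)\Big).
$$

*In particular, the expected total is $O\big((nm+\sum_i\sqrt{mL_i/\mu})\ln(1/\varepsilon)\big)$.*

*Proof.* See Appendices D and E. ∎

**Theorem 2 (Communication complexity).** *In the same run, for any routing tree, the expected number of messages on every link $e$ is*

$$
O\big(N_\varepsilon(r(S_e))\big).
$$

*Proof.* See Appendix E. ∎

Both bounds are sharp.

**Theorem 3 (Lower bounds).** *Fix $\mathcal G$, $m$, the $L_i$, and $\mu$, with $\kappa\ge2$.*

1. *Take any $B$ nonempty proper subsets of $\mathcal V$ and any $\varepsilon\le(2B)^{-2}$. There is one instance on which every black-box method that returns an $\varepsilon$-solution sends $\Omega(N_\varepsilon(r(S)))$ messages in expectation across the boundary of each of these sets $S$.*
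2. *For each sample $(i,j)$ and each $\varepsilon\le1/4$, there is an instance on which every such method that uses only gradients evaluates $\nabla f_{i,j}$ at least $\Omega(N_\varepsilon(L_i/(m\mu)))$ times in expectation.*

*The instances are quadratic and of sufficiently large finite dimension. Each $f_{i,j}$ is $L_i$-smooth and $(L_i/\kappa)$-strongly convex.*

*Proof.* See Appendix F. ∎

**Remark 2.** Under the assumptions of [1], we have $\kappa\le\kappa_{\max}$. Up to a constant, Theorem 1 therefore improves the gradient bound of MDLAG by a factor of at least $\sqrt{\kappa_F}$. The communication bound of DLAG satisfies $2q|\mathcal E|\sqrt{\kappa_F/\zeta}\ge n\sqrt{\kappa/\zeta}$ for every choice of the $\mu_i$ (Appendix H). On any spanning tree, Theorem 2 gives at most $O(n\sqrt\kappa)$, again without the factor $\ln(1/\varepsilon)$.

For a general network, let $\partial S$ be the set of edges leaving $S$, and define

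$$
\mathcal C_\varepsilon=\min\Big\{\sum_{e\in\mathcal E}c_e:\ c\ge0,\ \ \sum_{e\in\partial S}c_e\ge N_\varepsilon(r(S))\ \text{ for all }\emptyset\ne S\subsetneq\mathcal V\Big\}. \tag{7}
$$

**Corollary 1 (General networks).** *Let $\kappa\ge2$.*

1. *With a suitable routing tree, PEL sends $O(\operatorname{str}(\mathcal G)\,\mathcal C_\varepsilon)=O(\mathcal C_\varepsilon\log n)$ messages in expectation. If $\varepsilon\le n^{-4}$, every black-box method needs $\Omega(\mathcal C_\varepsilon)$ on some instance.*
2. *With a breadth-first tree, PEL sends $O\big((n+\sqrt{n\Delta\kappa})\ln(1/\varepsilon)\big)$ messages in expectation.*
3. *Suppose the $L_i$ are equal, and every ball of radius $\rho\le\Delta$ contains at least $c_0\rho^\beta$ workers. If $\beta>2$, then with a suitable routing tree PEL sends $O(nN_\varepsilon(\kappa/n))=O(\mathcal C_\varepsilon)$ messages in expectation. If $\beta=2$, it sends $O(nN_\varepsilon(\kappa/n)\log n)$. These constants depend only on $c_0$ and $\beta$.*

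*Proof.* See Appendix G. ∎

## V. Examples

Take equal $L_i$, equal $\mu_i$, $\kappa\ge n$, and $\varepsilon\le n^{-4}$. Table II lists total message counts without the factor $\ln(1/\varepsilon)$. For DLAG we use the normalized graph Laplacian as the gossip matrix.

| Network | DLAG bound | PEL | Lower bound |
|---|---|---|---|
| Path | $n^2\sqrt\kappa$ | $n\sqrt\kappa$ | $n\sqrt\kappa$ |
| Two-dimensional grid | $n^{3/2}\sqrt\kappa$ | $\sqrt{n\kappa}\log n$ | $\sqrt{n\kappa}$ |
| Three-dimensional grid | $n^{4/3}\sqrt\kappa$ | $\sqrt{n\kappa}$ | $\sqrt{n\kappa}$ |
| Complete graph | $n^2\sqrt\kappa$ | $\sqrt{n\kappa}$ | $\sqrt{n\kappa}$ |

**Table II.** Orders of the total communication on four networks.

## VI. Conclusions and future work

We have determined, up to universal constants, the communication needed on every link of a tree network and the computation needed for every sample. One method attains all of these bounds together.

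Several questions remain. On some networks, such as the two-dimensional grid, a factor $\log n$ separates routing on a tree from the cut bound. Unlike DLAG, PEL needs a routing tree and the individual constants $L_i$. Its iterations contain several sequential passes, so we do not claim an optimal number of communication rounds. Its numerical constants are large, and we have not tested it in experiments.

## Appendix

We use the standard consequence of convexity and $1$-smoothness

$$
\int_0^1\|\nabla\varphi_u(y)-\nabla\varphi_u(\theta^\star)\|^2du\le2\bar f(y). \tag{8}
$$

It implies

$$
\int_0^1\|\nabla\varphi_u(y)-\nabla\varphi_u(y')\|^2du\le4\big(\bar f(y)+\bar f(y')\big). \tag{9}
$$

### A. Proof of Lemma 1: pair envelope

Let $H(y,s)$ be the expression maximized in (3). It is strongly concave in $s$, so the maximizer is unique. It is convex in $y$, so $E$ is convex.

Let $s$ be the maximizer at $y$, so that $\nabla_sH(y,s)=0$. For any $a,c\in\mathbb R^d$, smoothness gives

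$$
\begin{aligned}
H(y+a,s+c)&\le E(y)+\langle\nabla_yH(y,s),a\rangle+\tfrac14\|a+c\|^2+\tfrac14\|a-c\|^2-8\|c\|^2\\
&\le E(y)+\langle\nabla_yH(y,s),a\rangle+\tfrac12\|a\|^2.
\end{aligned}
$$

Maximizing over $c$ and using the convexity of $E$ proves part 1.

Convexity of $F'$ and $F''$ gives $H(y,s)\ge\bar F(y)+\langle d(y),s\rangle-8\|s\|^2$ for every $s$. Taking $s=d(y)/16$ proves part 2.

Finally, $\nabla_sH(w,0)=0$. The maximizer at $w$ is therefore $s=0$, which proves part 3. ∎

### B. Proof of Lemma 2: error of a call

For $k=J$, the claims follow from the definition and (9). Fix $k<J$ and a probe $\omega=(\omega',\omega'')$ of level $k$.

#### 1) Unrolling the envelopes

Each subprobe of level $l<J$ has a vector $h$ from (3). Let $h_l$ be the array equal to $+h$ on the first half of each such subprobe and to $-h$ on the second half. Put $\mathbf h=\sum_{l=k}^{J-1}h_l$.

Encode the variables $s$ of (3) in the same way. Those of level $l$ then range over the image of $\Pi_l$, and these images are orthogonal. Hence, for $k\le p\le J$, the average at $y$ of the functions of the level-$p$ subprobes equals

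$$
\max_{\sigma:\,P_p\sigma=0}\Big\{\operatorname{avg}_u\varphi_u(y+\sigma_u)-\langle\mathbf h,\sigma\rangle-8\|\sigma\|^2\Big\}. \tag{10}
$$

The maximizer $\sigma^p(y)$ is the fixed point of the map

$$
\sigma\mapsto\tfrac1{16}(I-P_p)\big(\mathbf g(y,\sigma)-\mathbf h\big), \tag{11}
$$

which is a $1/16$-contraction. By Lemma 1, the gradients of the level-$p$ subprobe functions form the array $P_p\mathbf g(y,\sigma^p(y))$. In particular,

$$
h_l=\Pi_l\,\mathbf g(w_l,\sigma^{l+1}(w_l)). \tag{12}
$$

For $p<J$, define $d_p(y)=\Pi_p\mathbf g(y,\sigma^{p+1}(y))-h_p$. On each subprobe of level $p$, its entries are $\pm d(y)$ in the notation of Lemma 1. For a probe drawn in a uniform cell of level $k$, part 2 of that lemma gives

$$
\mathbb E\|d_p(y)\|^2\le32\gamma^p(y). \tag{13}
$$

The map (11) moves $\sigma^{p+1}(y)$ by exactly $d_p(y)/16$. Therefore

$$
\|\sigma^p(y)-\sigma^{p+1}(y)\|\le\|d_p(y)\|/15. \tag{14}
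$$

#### 2) Error of the passes

Measure a family of arrays $(\sigma_i)$ by the norm $\max_i2^{i-k+1}\|\sigma_i\|$. The map $\mathbf g$ is $1$-Lipschitz in its second argument. So in this norm, (5) is Lipschitz with constant at most

$$
\tfrac1{16}\Big(1+\sum_{a\ge1}2^{-a}\Big)=\tfrac18 .
$$

By (11) and (12), the fixed point of pass $p$ is $\sigma_i^{[p]}=\sigma^{\max\{p,i+1\}}(w_i)$. The initial family is $\sigma^{[J]}=0$. Put

$$
b_p=\max_{k-1\le i<p}\|d_p(w_i)\|,\qquad W=\sum_{p=k}^{J-1}4^{-(p-k)}b_p .
$$

The families $\sigma^{[p]}$ and $\sigma^{[p+1]}$ differ only for $i<p$. By (14), their distance is at most $2^{p-k}b_p/15$.

Let $e_p$ be the distance to $\sigma^{[p]}$ after the first application of pass $p$, with $e_J=0$. Then

$$
e_p\le\tfrac18\big(e_{p+1}+2^{p-k}b_p/15\big),
$$

so $e_k\le W/120$. Each further application of pass $k$ divides this bound by 8.

Put $Y=\nabla\Phi_\omega(w_{k-1})-\nabla\Phi_\omega(w_k)$. By parts 1 and 3 of Lemma 1, this is the value of the leaf average in step 4 at the fixed point. Hence

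$$
\|Y_a-Y\|\le\tfrac32\,8^{-a}e_k\le8^{-a}W/80 .
$$

Let $X$ be the output of the call. The series of differences $Y_a-Y_{a-1}$ converges absolutely, and $\Pr(R\ge a)=2^{-a}$. Thus $\mathbb E[X\mid\omega]=Y$, which proves the claim about the mean. For every value of $R$,

$$
\|X-Y\|\le\frac W{80}\Big(1+\sum_{a\ge1}2^a\cdot9\cdot8^{-a}\Big)=\frac W{20}. \tag{15}
$$

#### 3) Variance

Let $Z'=\nabla\Phi_{\omega'}(w_{k-1})-\nabla\Phi_{\omega'}(w_k)$, define $Z''$ likewise, and put $Z=\frac12(Z'+Z'')$. By (14) and part 3 of Lemma 1, $\|Y-Z\|\le b_k/15$.

Given the cell $Q$, the vectors $Z'$ and $Z''$ are independent and identically distributed. So the variance of $Z$ equals $\mathbb E\|\frac12(Z'-Z'')\|^2=\mathbb Eb_k^2$.

Since $b_k\le W$, the triangle inequality in $L^2$ and (15) bound the variance of $X$ by

$$
\big(1+\tfrac1{15}+\tfrac1{20}\big)^2\,\mathbb EW^2\le\tfrac54\,\mathbb EW^2 .
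$$

Cauchy–Schwarz gives $W^2\le2\sum_p8^{-(p-k)}b_p^2$. Bound the maximum in $b_p^2$ by a sum, average over $Q$, and apply (13). The resulting constant is $\frac54\cdot2\cdot32=80$. ∎

### C. Gradient error bound

Consider an epoch with $G=\nabla f(\theta)$. Write $\delta=\bar f(\theta)$ and $g_t=\nabla\Psi_t^0(x_t)$, and put

$$
D_t=\sum_{p=0}^{J-1}4^{-p}\gamma_t^p(x_t),\qquad \mathcal D=\sum_{t<T}\mathbb ED_t,\qquad \mathcal F=\sum_{t<T}\mathbb E\bar f(x_t).
$$

**Lemma 3 (Gradient error).** *Given everything before step 3 of iteration $t$, the mean of $\hat g_t$ is $g_t$. Moreover,*

$$
\sum_{t<T}\mathbb E\|\hat g_t-g_t\|^2\le640\,\mathcal D+\frac8A(\mathcal F+2T\delta).
$$

*Proof.* A cell of level $k$ belongs to $\mathcal S_k$ with probability $4^{-k}$. The stored values therefore cancel in the conditional mean, and the first claim follows from Lemma 2 and (4).

Let $\bar X_Q$ be the mean of $\mathrm{Call}(Q)$ at the current anchors. A call of level $k$ depends only on $w_{k-1},\dots,w_J$, and step 2 renews $X_Q$ whenever one of these changes. So $X_Q$ was drawn from the current distribution of $\mathrm{Call}(Q)$. This includes the initial value, because a call returns $0$ when all its points coincide.

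For $Q$ of level $k$, put $a_Q=4^{-k}\mathbf 1\{Q\in\mathcal S_k\}$. Then

$$
\hat g_t-g_t=\sum_Q(\mathbb Ea_Q-a_Q)(X_Q-\bar X_Q)+\sum_Qa_Q(X_Q'-\bar X_Q).
$$

The reset levels and the sets $\mathcal S_k$ are drawn independently of the calls. Conditionally on all of them, the errors of distinct calls are martingale differences in the order of execution, so all cross terms vanish.

The current $a_Q$ is independent of the anchors and of the stored values, and $\mathbb Ea_Q^2=4^{-k}16^{-k}$. Writing $V_{k,t}$ for $V_k$ at iteration $t$, we get

$$
\mathbb E\|\hat g_t-g_t\|^2\le2\sum_{k=0}^J4^{-k}\,\mathbb EV_{k,t}. \tag{16}
$$

Next fix $0\le i<p<J$, and let $v_t=\mathbb E\gamma_t^p(w_{i,t})$, where $w_{i,t}$ is the anchor at iteration $t$. We have $v_0=0$. Step 6 acts on $\gamma^p(w_i)$ as follows:

- if $\ell_t<i$, it is unchanged;
- if $i\le\ell_t<p$, it becomes $\gamma_t^p(x_t)$;
- if $\ell_t\ge p$, it becomes $0$.

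Thus $v_{t+1}\le(1-4^{-i})v_t+4^{-i}\,\mathbb E\gamma_t^p(x_t)$. Summing over $t$ gives

$$
\sum_{t<T}\mathbb E\gamma_t^p(w_{i,t})\le\sum_{t<T}\mathbb E\gamma_t^p(x_t).
$$

This also holds for $i=-1$, with equality. By Lemma 2, the levels $k<J$ contribute at most

$$
160\,\mathcal D\sum_{a\ge0}(a+1)2^{-a}=640\,\mathcal D
$$

to the sum of (16) over $t$.

The same recursion applies to $\mathbb E\bar f(w_{J-1,t})$, with initial value $\delta$. It gives

$$
\sum_{t<T}\mathbb E\bar f(w_{J-1,t})\le4^{J-1}\delta+\mathcal F\le T\delta+\mathcal F .
$$

Since $w_J=\theta$ throughout the epoch, level $J$ contributes at most $8(\mathcal F+2T\delta)/A$. ∎

### D. Proof of Theorem 1: convergence

#### 1) The envelope at the minimizer

For a probe of level $0$, put $v(y)=(I-P_0)\mathbf g(y,0)-\mathbf h$. Apply convexity and smoothness of the $\varphi_u$ in (10), and take expectations. This gives

$$
\tfrac1{32}\mathbb E\|v(y)\|^2\le\Psi^0(y)-f(y)\le\tfrac1{30}\mathbb E\|v(y)\|^2 .
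$$

Each leaf is uniform on $[0,1)$, so (8) gives $\mathbb E\|v(x)-v(\theta^\star)\|^2\le2\bar f(x)$. Hence, for every $x$,

$$
\Psi^0(\theta^\star)-f^\star\le\tfrac{32}{15}\big(\Psi^0(x)-f(x)\big)+\tfrac2{15}\bar f(x).
$$

Also $\Psi_t^0(x_t)-f(x_t)=\sum_p\gamma_t^p(x_t)\le AD_t/4$. It follows that

$$
\Psi_t^0(x_t)-\Psi_t^0(\theta^\star)\ge\tfrac{13}{15}\bar f(x_t)-\tfrac{17}{60}AD_t\ge\tfrac56\bar f(x_t)-\tfrac A3D_t. \tag{17}
$$

#### 2) One iteration

Let $\chi=\Psi_t^0-\Psi_t^{\ell_t+1}$. This function is nonnegative, and it is a $1$-smooth function minus a convex function. A gradient step of size one therefore shows that $\|\nabla\chi(x_t)\|^2\le2\chi(x_t)$. The mean of $\chi(x_t)$ over $\ell_t$ is $D_t$.

By part 3 of Lemma 1, the functions $\Psi_{t+1}^0$ and $\Psi_t^{\ell_t+1}$ have the same value and gradient at $x_t$. Smoothness and Young's inequality give

$$
\begin{aligned}
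\Psi_{t+1}^0(y_{t+1})&\le\Psi_t^0(x_t)-\chi(x_t)-\alpha\langle g_t-\nabla\chi(x_t),\hat g_t\rangle+\tfrac12\alpha^2\|\hat g_t\|^2\\
&\le\Psi_t^0(x_t)-\tfrac12\chi(x_t)-\alpha\langle g_t,\hat g_t\rangle+\tfrac32\alpha^2\|\hat g_t\|^2 .
\end{aligned}
$$

Convexity and the definition of $x_t$ give

$$
A\big(\Psi_t^0(x_t)-\Psi_t^0(y_t)\big)+\Psi_t^0(x_t)-\Psi_t^0(\theta^\star)\le\langle g_t,z_t-\theta^\star\rangle .
$$

The second term of (6) changes by $-\langle\hat g_t,z_t-\theta^\star\rangle+\frac{\alpha A}2\|\hat g_t\|^2$.

Combine these three relations. Using the unbiasedness of $\hat g_t$, the bound $\frac12+\frac32\alpha\le1$, and (17), we obtain

$$
\mathbb E\mathcal L_{t+1}\le\mathbb E\Big[\mathcal L_t-\tfrac56\bar f(x_t)-\tfrac A6D_t+\alpha A\|\hat g_t-g_t\|^2\Big]. \tag{18}
$$

#### 3) One epoch

We have $\mathcal L_T\ge0$ because $\Psi^0\ge f$. Initially all anchors equal $\theta$, so $\Psi_0^0(\theta)=f(\theta)$. Strong convexity and $\kappa\le A^2$ then give

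$$
\mathcal L_0\le A\delta+\frac{\kappa\delta}{\alpha A}\le4001A\delta .
$$

Sum (18) and apply Lemma 3. Since $640\alpha\le1/6$, the terms in $\mathcal D$ can be dropped. This leaves

$$
\big(\tfrac56-8\alpha\big)\mathcal F\le4001A\delta+16\alpha T\delta\le0.045\,T\delta .
$$

By convexity of $f$,

$$
\mathbb E\bar f\big(\mathrm{Epoch}(\theta,\nabla f(\theta))\big)\le\mathcal F/T\le\bar f(\theta)/16. \tag{19}
$$

#### 4) The outer loop

Suppose that $G=\nabla f(\theta)+\xi$. Adding $\langle\xi,\cdot\rangle$ to every $\varphi_u$ changes no call. The epoch is therefore an exact epoch for $\tilde f=f+\langle\xi,\cdot\rangle$.

Strong convexity gives

$$
\langle\xi,x-\theta^\star\rangle\le\bar f(x)+\tfrac\kappa2\|\xi\|^2,\qquad \tilde f(\theta^\star)-\min\tilde f\le\tfrac\kappa2\|\xi\|^2 .
$$

Hence $\tilde f(x)-\min\tilde f\le2\bar f(x)+\kappa\|\xi\|^2$. The same inequality holds with the roles of $f$ and $\tilde f$ exchanged.

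Put $\delta_s=\mathbb E\bar f(\theta^s)$ and $\xi^s=G^s-\nabla f(\theta^s)$. Applying (19) to $\tilde f$ yields

$$
\delta_{s+1}\le\tfrac14\delta_s+\tfrac98\kappa\,\mathbb E\|\xi^s\|^2. \tag{20}
$$

We prove $\delta_s\le2^{-s}\delta_0$ by induction. The error $\xi^s$ is a sum of martingale differences, one for each power of two $b$ in the binary expansion of $s$. The term for $b$ uses $M_b$ points and two iterates whose indices lie in $(s-2b,s]$. By (9) and the induction hypothesis,

$$
\kappa\,\mathbb E\|\xi^s\|^2\le\sum_{b=1,2,4,\dots}\frac{8\cdot4^b}{36\cdot8^b}\,2^{-s}\delta_0\le\tfrac29\,2^{-s}\delta_0 .
$$

Now (20) gives $\delta_{s+1}\le2^{-s-1}\delta_0$. So $\theta^K$ is an $\varepsilon$-solution. Since $A\le4\sqrt\kappa$, the number of iterations is $KT=O(\sqrt\kappa\ln(1/\varepsilon))$. ∎

### E. Gradient and communication counts in Theorems 1 and 2

#### 1) Traffic between a cell and its parent

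Fix a cell $Q$ of level $l\ge1$. We show that it exchanges $O(4^{-l})$ messages per iteration with its parent, in expectation.

*Stored values.* The cell is renewed with probability at most $4^{1-l}$. It then receives $\ell_{t-1}$ and $x_{t-1}$, so it always knows $w_{l-1},\dots,w_J$. It returns one vector: the sum of $16^{-k}X_{Q'}$ over all cells $Q'\subseteq Q$, where $k$ is the level of $Q'$. The parent keeps this vector until the next renewal. Initialization adds one message per epoch, and $1\le T4^{-l}$.

*Corrections.* The cell belongs to $\mathcal S_l$ with probability $4^{-l}$. It then receives one request and returns the weighted sum of the corrections made inside it.

*Probes.* An iteration makes at most $4^k+16^k4^{1-k}=5\cdot4^k$ calls of level $k$ in expectation, spread equally over the cells. For $k<l$, each call has $2^{l-k}$ subprobes of level $l$.

After receiving the required points $w_i$, such a subprobe communicates with its parent only in passes $p<l$ and when a $Y_a$ is formed. Since $\mathbb ER=1$, these are $O(l-k+1)$ occasions in expectation. On each occasion it sends at most its averages of $\mathbf g(w_i,\sigma_i)$ for $k-1\le i\le l-1$. For the same indices, it receives the part of $\sigma_i$ due to the projections $\Pi_{l'}$ with $l'<l$, which is constant on the subprobe.

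The expected probe traffic at $Q$ is therefore

$$
O\Big(16^{-l}\sum_{k<l}4^k2^{l-k}(l-k+1)^2\Big)=O(4^{-l}). \tag{21}
$$

Similarly, a le<br>af of a level-$k$ probe needs $O((J-k+1)^2)$ gradient evaluations in expectation. So for a measurable set $U\subseteq[0,1)$, the expected number of evaluations per iteration at points $u\in U$ is

$$
O\Big(|U|\sum_{k\le J}4^k2^{J-k}(J-k+1)^2\Big)=O(4^J|U|). \tag{22}
$$

#### 2) The cost of an interval

Let $I\subsetneq[0,1)$ be an interval. Call a cell *maximal* if it lies in $I$ and its parent does not. There are at most 30 maximal cells at each level, and their levels satisfy $16^{-l}\le|I|$. The part $U$ of $I$ that they leave uncovered has $|U|\le\min\{|I|,2\cdot16^{-J}\}$.

Add the traffic between the maximal cells and their parents to the number of evaluations in $U$. Over one epoch, the expected total is

$$
O\Big(T\sum_{l:\,16^{-l}\le|I|}4^{-l}+T4^J|U|\Big)=O\big(T\sqrt{|I|}\big)=O\big(\sqrt{\kappa|I|}\big). \tag{23}
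$$

Suppose $I$ is the interval below a link. A cell is operated below that link exactly when it lies in $I$. The link therefore carries only the traffic of the maximal cells, plus a request and a reply for each evaluation in $U$. So (23) bounds its load.

Suppose instead that $I$ is the interval of one sample, with function $\varphi$. Within a maximal cell of level $l$, three simplifications apply.

- By induction on the passes, every $\sigma_i$ is constant on each subprobe in the cell. Each average sent to the parent thus costs one evaluation.
- A call of level $k$ in the cell returns exactly $\nabla\varphi(w_{k-1})-\nabla\varphi(w_k)$. The sum of stored values is therefore $16^{-l}(\nabla\varphi(w_{l-1})-\nabla\varphi(w_J))$, which costs two evaluations.
- All corrections in the cell are zero.

So (23) also bounds the number of evaluations of this sample.

#### 3) The outer loop

Put $r=\kappa|I|$. The points in step 2 of Algorithm 3 are allocated by passing multinomial counts down the tree, and the replies are added on the way up. The link or sample associated with $I$ has cost $O(1)$ if some point falls in $I$, and cost zero otherwise.

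At most $K/b$ epochs use a given value of $b$. So the expected cost of these steps is

$$
O\Big(K\sum_{b=1,2,4,\dots}b^{-1}\min\{1,37r8^b\}\Big).
$$

For $r>1/2$, the sum is at most $2$. For $r\le1/2$, split it at $b_0=\ln(1/r)/(2\ln8)$. This bounds it by $74\sqrt r+2/b_0=O(1/\ln(1/r))$. In both cases the sum is $O(\psi(r))$.

The initial gradient and the final broadcast add $O(1)$. By (2) and (23), the total is $O(1+K\psi(r))=O(N_\varepsilon(r))$. For a link, $r=r(S_e)$. For a sample, $r=L_i/(m\mu)$. Summing over the samples with (2) completes the proofs of Theorems 1 and 2. ∎

### F. Proof of Theorem 3: lower bounds

#### 1) A chain with a geometric minimizer

Given $r>0$, let $\rho\in(0,1)$ solve $(1-\rho)^2/\rho=8/r$. Then $\rho^{-1/2}\le1+\sqrt{8/r}\le(1+r^{-1/2})^3$, so

$$
\ln(1/\rho)\le6/\psi(r). \tag{24}
$$

Choose $M\ge2$ with $\rho^{2M}\le\varepsilon$. On $\mathbb R^M$, with a scale $b>0$, define

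$$
q_0=-b\theta_1,\qquad q_k=\frac{r\mu}{16}(\theta_k-\theta_{k+1})^2\ \ (1\le k<M),\qquad q_M=\frac{r\mu}{16}(1-\rho)\theta_M^2 .
$$

The even terms together have a Hessian of norm at most $r\mu/4$, and so do the odd terms.

Let $H=\frac\mu2\|\theta\|^2+\sum_kq_k$. Substitution in $\nabla H=0$ shows that its minimizer $\hat\theta$ satisfies $\hat\theta_{k+1}=\rho\hat\theta_k$. Backward induction on $l$ gives

$$
\sum_{k=l}^M\Big(\frac\mu2\hat\theta_k^2+q_k(\hat\theta)\Big)=\Big(\frac\mu2+\frac{r\mu}{16}(1-\rho)\Big)\hat\theta_l^2\qquad(1\le l\le M).
$$

The gap $H(\theta)-\min H$ is the quadratic part of $H$ evaluated at $\theta-\hat\theta$. Choose $b$ so that the gap at $0$ equals $1$. If $\theta$ is supported on the first $p$ coordinates, the last display gives

$$
H(\theta)-\min H\ge\rho^{2p}-\varepsilon. \tag{25}
$$

#### 2) Messages

Give each of the $B$ sets $S$ its own block of coordinates, with $r=r(S)$. Assign the odd terms to the side that contains the output worker, and the even terms to the other side. Within a side $S'$, worker $i$ takes the fraction $L_i/L(S')$ of these terms.

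Add $\frac{L_i}{2\kappa}\|\theta\|^2$ to obtain $f_i$, and put $f_{i,j}=f_i$. The blocks are orthogonal, so $f_i$ has smoothness at most $L_i/4+L_i/\kappa\le L_i$. The function $f$ is the direct sum of the $B$ chains, and $\bar f(0)=B$.

Consider one block. Local operations on the odd side preserve support in $\{1,\dots,2p\}$. On the even side they preserve support in $\{1,\dots,2p+1\}$. If $N$ messages cross the cut, the output is therefore supported on the first $2N$ coordinates of the block.

For an $\varepsilon$-solution, (25) gives

$$
\mathbb E\rho^{4N}\le(B+1)\varepsilon\le\sqrt\varepsilon .
$$

Jensen's inequality and (24) yield $\mathbb EN\ge\psi(r)\ln(1/\varepsilon)/48$. The gap of the block is $1$ when $N=0$, so also $\Pr(N=0)\le B\varepsilon\le1/4$. Together these prove part 1.

#### 3) Gradients

Take one block with $r=L_i/(m\mu)$. Give every sample of every worker $i'$ the function $\frac{L_{i'}}{2\kappa}\|\theta\|^2$, and add $m\sum_kq_k$ to sample $(i,j)$ alone. Its smoothness is at most $L_i/2+L_i/\kappa\le L_i$.

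Only an evaluation of $\nabla f_{i,j}$ can reach a new coordinate, and it reaches at most one. A gradient of $f_i$ counts as such an evaluation. The preceding argument, with $N$ in place of $2N$, proves part 2. ∎

### G. Proof of Corollary 1

*Part 1.* Let $c$ solve (7). For any routing tree $\mathcal T$, feasibility of $c$ gives

$$
\sum_{e\in\mathcal T}\operatorname{length}(e)\,N_\varepsilon(r(S_e))\le\sum_{e\in\mathcal T}\operatorname{length}(e)\sum_{e'\in\partial S_e}c_{e'}=\sum_{\{i,j\}\in\mathcal E}c_{ij}\operatorname{dist}_{\mathcal T}(i,j).
$$

For some tree, the right side is at most $\operatorname{str}(\mathcal G)\,\mathcal C_\varepsilon$. Theorem 2 and Proposition 1 give the upper bound.

The dual of (7) has an optimal solution with at most $|\mathcal E|\le n^2/2$ nonzero variables. Keeping only the corresponding cuts leaves the value of (7) unchanged. Apply Theorem 3 to these cuts. On the resulting instance, a constant multiple of the expected edge loads is feasible for the reduced program. This gives the lower bound.

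*Part 2.* In a breadth-first tree, each worker lies below at most $\Delta$ links, so $\sum_er(S_e)\le\Delta\kappa$. This sum does not depend on the root. Apply (2) and Cauchy–Schwarz.

*Part 3.* Let $\mathcal V_0=\mathcal V$, and let $\mathcal V_k$ be a maximal subset of $\mathcal V_{k-1}$ with pairwise distances at least $2^k$. After $O(\log n)$ steps, one worker remains. Link each worker of $\mathcal V_{k-1}\setminus\mathcal V_k$ to a worker of $\mathcal V_k$ within distance $2^k$.

The open balls of radius $2^{k-2}$ around the workers of $\mathcal V_{k-1}$ are disjoint. So step $k$ creates $n_k=O(n2^{-\beta k})$ links. The subtrees below these links are also disjoint. By (2) and Cauchy–Schwarz, their total cost is

$$
O\big(2^k\sqrt{n_kn}\,N_\varepsilon(\kappa/n)\big)=O\big(2^{(1-\beta/2)k}\,nN_\varepsilon(\kappa/n)\big).
$$

Summing over $k$ gives both upper bounds. The cuts around single workers give $\mathcal C_\varepsilon\ge nN_\varepsilon(\kappa/n)/2$. ∎

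### H. Comparison with DLAG

In this subsection, $\gamma$ and $D$ denote the laziness parameter and the maximal delay of [1]. Put $\mu_{\min}=\min_i\mu_i$ and $L_{\max}=\max_iL_i$.

Let $d_i$ be the number of integers $d\in[1,D]$ with $(\mu_{\min}/\mu_i)^2\le\gamma/d$. The definition of $q$ in [1, Corollary 1] can be written as

$$
2q|\mathcal E|=\sqrt{10}\sum_i\frac{\deg(i)}{1+d_i}.
$$

The parameter choice of [1, Theorem 1] satisfies $\gamma\le1/(D\kappa_F)$. Hence

$$
d_i^2\le d_iD\le\frac{\mu_i^2}{\mu_{\min}L_{\max}}\le\frac{\mu_i}{\mu_{\min}},
$$

and so $1+d_i\le2\sqrt{\mu_i/\mu_{\min}}$. With $\mu=\sum_i\mu_i$, Jensen's inequality gives

$$
2q|\mathcal E|\sqrt{\kappa_F}\ge\sum_i\sqrt{L_{\max}/\mu_i}\ge n\sqrt{nL_{\max}/\mu}\ge n\sqrt\kappa ,
$$

as claimed in Remark 2.
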